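# The Limits of Universal Off-Policy Evaluation under Drifting Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is deployed after its evaluation data were logged, and by then the rewards may have moved. Universal off-policy evaluation bounds every parameter of the return through one confidence band for its distribution. We determine how small that band can be when rewards drift smoothly. Suppose that $L$ episodes are logged with importance ratios at most $V$, and that deployment is $\ell\le L$ episodes later. With $n=L/V$ and $h=\ell/L$, the smallest worst-case expected area of a band with guaranteed coverage is, up to constants,

$$\frac{(\log n)^{3/2}}{\sqrt n}+\frac{h}{\log(e+h\sqrt n)}.$$

The lower bound holds in a two-action problem with linear drift. The matching band needs no knowledge of the form of the drift. Universality therefore costs only logarithmic factors for about $\sqrt{LV}$ episodes. At $\ell=L$, however, accuracy $\varepsilon$ requires $n=e^{\Theta(1/\varepsilon)}$ for a band or for CVaR, on problems where $n=O(\varepsilon^{-2})$ suffices for the mean and variance.

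## 1 Introduction

Before deploying a policy $\pi$, a practitioner may want to know its expected return, its variability, and the severity of its worst outcomes. The universal off-policy estimator (UnO) of Chandak et al. [1] answers these questions together. It builds a confidence band for the cumulative distribution function (CDF) of returns, tunes the band to have small area, and reads all bounds from it. In stationary experiments, these bounds compete with ones designed for a single parameter.

UnO also forecasts. For this it assumes that each CDF value is a linear combination of $d$ known functions of the episode number, and it obtains approximate bands by bootstrapping. This assumption lets probability move among fixed return values, but it generally fails when the rewards themselves move, as they do in the recommender experiment of [1]. For example, a deterministic return that increases linearly has linearly independent CDFs in different episodes, so $d$ must be at least the number of episodes.

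This leads to our question: *When rewards drift smoothly, how tight can a universal guarantee about a future episode be?*

**Prior Work:** Minimax rates for off-policy CDF estimation are known in stationary problems [2]. Under non-stationarity, there are bootstrap intervals for a future mean [3] and valid bands for the average of past CDFs [4, 5]. Linear drift is also a random coefficient model, in which the joint law of the coefficients can generally be recovered only at logarithmic rates [6, 7]. We know of no earlier result that determines the size of a valid band for a future distribution under such drift. Appendix A gives further comparisons and credits the tools we use.

**Contributions:**

**A.** We find the minimax area of a band, up to constants, for every lead time $1\le\ell\le L$. This consists of **(A.1)** a band with finite-sample coverage and **(A.2)** a matching lower bound for all bands.

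**B.** We also find the minimax error of point forecasts of the CDF. Regressing importance-weighted indicators, as UnO does, is polynomially worse at short lead times, whatever basis is used.

**C.** We show that the obstruction already affects CVaR and every non-analytic expected utility, on problems where the mean and variance remain easy.

**Limitations:** **(1)** The upper bounds need known bounds on the importance ratios and the speed of drift. **(2)** Our constants are far too large for direct use, and we report no experiments. **(3)** The lower bounds are worst-case. Problems with few distinct reward paths, or whose future repeats an observed season, can be easier.

**Notation:** Episode $i\in\{1,\dots,L\}$ is generated by a behavior policy $\beta_i$ in a possibly partially observable decision process. Its return is $G_i$, and its full-trajectory importance ratio for $\pi$ is $\rho_i$. The target is the CDF $F_\pi$ of the return of $\pi$ in episode $L+\ell$. We measure time backward from the target by $\tau_i=(L+\ell-i)/L$. The target is thus at time $0$, and the data lie in $[h,1+h)$.

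**Assumption 1.** The episodes are independent, each $\beta_i$ gives positive probability to every action that $\pi$ can take, and $\rho_i\le V$ for a known $V\ge1$.

**Assumption 2.** There is a random smooth function $g:[0,2]\to\mathbb R$ such that the return of $\pi$ in episode $i\le L+\ell$ has the law of $g(\tau_i)$. For a known $\Lambda\geq 1$, it satisfies $|g^{(k)}|\le\Lambda^k$ for all $k\ge0$.

In particular, the returns of $\pi$ lie in $[-1,1]$. After rescaling returns, Assumption 2 holds whenever the dynamics are fixed and the rewards are bounded combinations of finitely many fixed polynomials or sinusoids in $\tau$. The coefficients may depend on the state, the action, and noise. Then $g(\tau)$ is the return that a random trajectory would earn at time $\tau$.

By importance sampling, every bounded measurable $f$ satisfies

$$\mathbb E[\rho_if(G_i)]=\mathbb E f(g(\tau_i)),\qquad \mathbb E[\rho_i^2f(G_i)^2]\le V\,\mathbb Ef(g(\tau_i))^2. \tag{1}$$

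Let $\mathcal P$ be the class of problems satisfying both assumptions. A band is a pair $(F_-,F_+)$ of data-dependent, possibly randomized functions. It has *guaranteed coverage* on a class if $\Pr(\forall\nu,\ F_-(\nu)\le F_\pi(\nu)\le F_+(\nu))\ge1-\delta$ for every member. Its area is $\mathscr A=\int_{-1}^1(F_+-F_-)_+$. The error of a point forecast is $\|\hat F-F_\pi\|_1=\int_{-1}^1|\hat F-F_\pi|$. Write

$$\eta=e+h\sqrt n,\qquad R_p=\frac{(\log n)^p}{\sqrt n}+\frac h{\log\eta}.$$

Fix $\delta\in(0,1/3)$. The positive constants $c,C$ may change between lines and depend only on $\Lambda$ and $\delta$. Throughout, $n$ exceeds such a constant.

## 2 Idea Summary

The path $\tau\mapsto g(\tau)$ is smooth, but $\tau\mapsto\mathbf 1\{g(\tau)\le\nu\}$ is not. Blurring the indicator at resolution $\varepsilon$ repairs this. Over a time window of length proportional to $N\varepsilon$, the blurred indicator is exponentially close in $N$ to a polynomial of degree $N$. We therefore split the CDF into resolutions and forecast each from its own window. Coarse features use all the data, and fine features use only recent episodes.

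At short lead times, three factors of $\sqrt{\log n}$ arise. They come from evaluating a polynomial of logarithmic degree at the edge of its window, from adding logarithmically many resolutions, and from covering all $\nu$ at once. We show that all three are necessary by hiding a log-correlated Gaussian process in the future CDF. At long lead times, random drift speeds erase details finer than $h/\log\eta$ from every logged episode.

## 3 A Multiscale Off-Policy Forecaster

Let $\operatorname{sinc}x=(\sin x)/x$ and $\omega(x)=(1+|x|)^{-2}$. We bracket the step $\mathbf 1\{x\ge0\}$ between the entire functions

$$\Phi_\pm(x)=\frac3{2\pi}\int_{-\infty}^x\operatorname{sinc}^4t\,dt\ \pm\ 4\left(\operatorname{sinc}^2x+\operatorname{sinc}^2(x+\tfrac\pi2)\right).$$

Put $N_0=\lceil(\log\eta)/9\rceil$, $m_0=\max(\ell,\lceil L/\sqrt n\rceil)$, and $D=1024\Lambda e^{128\Lambda}$. Level $j$ has degree, window size, and resolution

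$$N_j=N_0+j,\qquad m_j=\min\left(L,\left\lceil \frac{2^jm_0N_j}{N_0}\right\rceil\right),\qquad \varepsilon_j=\frac{2^jDm_0}{LN_0}.$$

The last level $J$ is the first $j$ with $2^jm_0N_j/N_0\ge L$. Let $I_j$ contain the latest $m_j$ episodes. Let $(a_{ji})_{i\in I_j}$ be the least-squares forecasting weights, that is, the vector of least Euclidean norm with

$$\sum_{i\in I_j}a_{ji}\,p(\tau_i)=p(0)\quad\text{for every polynomial $p$ of degree at most }N_j.$$

Define $f_j^\pm(x)=\Phi_\pm(x/\varepsilon_j)-\Phi_\pm(x/\varepsilon_{j+1})$ for $j<J$, and $f_J^\pm(x)=\Phi_\pm(x/\varepsilon_J)$. These functions sum to $\Phi_\pm(x/\varepsilon_0)$. With an absolute constant $C_1$ fixed in Lemma 1, set

$$U_i^\pm(x)=\sum_{j\le J:\ i\in I_j}\left(a_{ji}f_j^\pm(x)\pm\frac{C_1e^{-N_j}}{m_j}\,\omega(x/\varepsilon_j)\right).$$

The second term compensates for the error of polynomial approximation. Finally, let

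$$Z_i^\pm(\nu)=\rho_iU_i^\pm(\nu-G_i),\qquad \hat F^\pm(\nu)=\sum_{i=1}^LZ_i^\pm(\nu).$$

**Theorem 1.** *Under Assumptions 1 and 2, the two forecasts bracket $F_\pi$ in expectation and have error $O(R_1)$:*

$$\forall\nu,\quad\mathbb E\hat F^-(\nu)\le F_\pi(\nu)\le\mathbb E\hat F^+(\nu),\qquad\qquad \mathbb E\|\hat F^\pm-F_\pi\|_1\le CR_1.$$

**Remark 1.** These forecasts need not be CDFs. Replacing either by a nearest CDF on $[-1,1]$ at most doubles its error.

## 4 High-Confidence Bounds for the Forecaster

Since each bias has a known sign, concentration alone gives valid intervals. Take $K=\lceil n\rceil$ key points $\kappa_k=-1+2(k-u)/K$, where $u$ is uniform on $(0,1)$ and independent of the data. Define

$$\lambda=\min\left(\frac{\log n}{R_{3/2}},\ \frac1{2V\sup_{i,x,\pm}|U_i^\pm(x)|}\right),$$

$$\mathtt{CI}_\pm(\kappa)=\hat F^\pm(\kappa)\pm\left(\lambda\sum_iZ_i^\pm(\kappa)^2+\frac{\log(2K/\delta)}\lambda\right),$$

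and clip these endpoints to $[0,1]$. As in [1], monotonicity extends them to a band:

$$F_-(\nu)=\max_{\kappa_k\le\nu}\mathtt{CI}_-(\kappa_k),\qquad F_+(\nu)=\min_{\kappa_k\ge\nu}\mathtt{CI}_+(\kappa_k).$$

An empty maximum is $0$ and an empty minimum is $1$.

**Theorem 2.** *This band has guaranteed coverage on $\mathcal P$, and $\mathbb E\mathscr A\le CR_{3/2}$ for every problem in $\mathcal P$.*

**Remark 2.** As in [1], minimizing and maximizing each parameter over the CDFs in the band gives simultaneous bounds for all parameters. Coverage is finite-sample, and the return need not have a density.

## 5 Lower Bounds for Bands, Parameters, and Regression

Fix a known drift profile, either $\varphi(\tau)=\tau$ or $\varphi(\tau)=\sin\tau$. Let $\mathcal P_0\subset\mathcal P$ consist of the following one-step problems. Each episode draws a hidden state $(X,B)\in[-\frac12,\frac12]\times[-1,1]$ from a fixed unknown law. Action $0$ pays zero, and action $1$ pays

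$$g(\tau)=X+\varphi(\tau)B/16.$$

The policy $\pi$ always takes action $1$, and the behavior policy takes it with probability $1/V$. Thus $F_\pi$ is the CDF of $X$.

**Bands and Point Forecasts:** Theorems 1 and 2 cannot be improved, even on this small class.

**Theorem 3.** *Every band with guaranteed coverage on $\mathcal P_0$, and every point forecast $\hat F$, satisfy*

$$\sup_{\mathcal P_0}\mathbb E\mathscr A\ge cR_{3/2},\qquad\qquad\sup_{\mathcal P_0}\mathbb E\|\hat F-F_\pi\|_1\ge cR_1.$$

So the minimax orders are $R_{3/2}$ and $R_1$ on every class between $\mathcal P_0$ and $\mathcal P$. Knowing the drift profile saves at most a constant factor. Up to logarithms, the two terms of each rate cross at $\ell=\sqrt{LV}$.

**Remark 3.** Neither hidden nor continuous states are essential. Take $S$ observed, equally likely states, with coefficients $(X_s,B_s)$ drawn independently from a hard law. As $S\to\infty$, the probability that any state repeats tends to zero, so the labels become uninformative. The target CDF also converges uniformly to that of $X$. Theorem 3 therefore extends to finite, fully observed problems with unrestricted $S$.

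**Individual Parameters:** Let $\mathrm{CVaR}^\alpha=\alpha^{-1}\int_0^\alpha F_\pi^{-1}$ for $\alpha\in(0,1)$.

**Theorem 4.** *On $\mathcal P_0$:*

*(a) The mean and variance have $1-\delta$ confidence intervals of width at most $C/\sqrt n$.*

*(b) Every forecast of $\mathrm{CVaR}^\alpha$ has worst-case expected absolute error at least $c_\alpha h/\log n$, where $c_\alpha>0$ depends only on $\alpha$.*

*(c) Fix $V$, let $\ell=L\to\infty$, and let $f$ be continuous. If $\int f\,dF_\pi$ can be forecast with worst-case expected error $O(n^{-s})$ for some $s>0$, then $f$ is real-analytic on $(-\frac12,\frac12)$.*

Since CVaR is $\alpha^{-1}$-Lipschitz in $\|\cdot\|_1$, Theorem 1 matches (b) whenever $h\ge n^{-1/3}$.

**Remark 4.** Shrink any band to the envelope of the CDFs on $[-1,1]$ that it contains, which preserves coverage. These CDFs are closed under maxima and minima, and their means are $1-\int_{-1}^1F$. The envelope's area therefore equals the width of the band's interval for the mean. At $\ell=L$, *every* valid band thus gives a mean interval of worst-case expected width $\Omega(1/\log n)$, against $O(n^{-1/2})$ in (a). No choice of key points closes this gap.

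**Regression on Indicators:** For any basis, UnO's least-squares forecast has the form below.

**Theorem 5.** *If $\hat F(\nu)=\sum_ia_i\rho_i\mathbf 1\{G_i\le\nu\}$ with deterministic weights $a_i$, then*

$$\sup_{\mathcal P_0}\mathbb E\|\hat F-F_\pi\|_1\ge c\,(h+n^{-1/3}).$$

For the next episode, Theorem 1 improves this $n^{-1/3}$ to $(\log n)/\sqrt n$.

## 6 Conclusion

Under smoothly drifting rewards, universal off-policy guarantees remain nearly as accurate as in the stationary setting for about $\sqrt{LV}$ episodes. Well beyond that, the best band is only logarithmically smaller than the distance the rewards can drift. Practical constants, adaptation to an unknown drift speed, and optimal bands under moment conditions on the ratios remain open.

## A Extended Discussion on Related Work

In $\mathcal P_0$, the data are projections of $(X,B)$ in a limited range of directions, and the target is one more projection. Logarithmic rates are known for recovering the joint density [6, 7]. Recent papers study Wasserstein recovery of the joint law [8] and extrapolation of payoffs to unobserved directions [9]. A logarithmic rate at fixed $h$ is to be expected from this literature, and we do not claim that phenomenon as new. Kim [10] studies minimax Wasserstein point forecasts for a population of moving particles. To our knowledge, these works give neither the optimal band area nor the exact rates as the target approaches the observed directions.

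Several of our tools have earlier sources:

- Extrapolating one frequency at a time appears in [7], and least-squares extrapolation with logarithmic degree is analyzed in [11].
- Entire majorants of a step go back to Beurling and Selberg [12].
- Equal contributions from all dyadic scales are familiar from optimal matching [13].
- Moment matching follows [14, 15].
- The Gaussian posterior approximation is Le Cam's method.

## B Proofs for Theoretical Results

We write $\iota=\sqrt{-1}$ and $T_N$ for the Chebyshev polynomial of degree $N$. We use three classical facts:

- Markov's inequality: a polynomial of degree at most $N$ on an interval of length $w$ satisfies $\|p'\|_\infty\le2N^2\|p\|_\infty/w$.
- Chebyshev's extremal property: if such a polynomial is bounded by $1$ on $[-1,1]$, then $|p(x)|\le T_N(|x|)$ for $|x|\ge1$.
- For $x\ge1$, we have $T_N(x)\le(x+\sqrt{x^2-1})^N$.

### B.1 Proofs of Theorems 1 and 2

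**Lemma 1.** *For a sufficiently large absolute $C_1$, every path $g$ allowed by Assumption 2 satisfies*

$$\sum_iU_i^-(\nu-g(\tau_i))\le\mathbf 1\{g(0)\le\nu\}\le\sum_iU_i^+(\nu-g(\tau_i))\qquad\text{for all }\nu, \tag{2}$$

*and the gap between the two sums has integral at most $CR_0$. Moreover,*

$$\sum_i\int_{-2}^2U_i^\pm(x)^2dx\le\frac{C(\log^2n+\eta)}L,\qquad\sup_{i,x}|U_i^\pm(x)|\le\frac{C\sqrt n}L. \tag{3}$$

*Proof.* **Part 1 (Weights).** Put $w_j=m_j/L$. Consecutive values of $2^jN_j$ have ratio at most $4$, so the definitions give, for $j\le J$,

$$h\le w_0\le w_j\le1,\qquad \frac{N_j\varepsilon_j}{4D}\le w_j\le\frac{2N_j\varepsilon_j}D. \tag{4}$$

They also give $\varepsilon_0\le CR_0$. For large $n$, we have $J\le\log n$ and $m_j\ge\sqrt n\ge4N_J^2$.

Let $p$ have degree at most $N_j$, and let $\|p\|$ be its supremum norm on $[h,h+w_j]$. By Markov's inequality, $|p|\ge\|p\|/2$ on a subinterval of length $w_j/(4N_j^2)$. That subinterval contains at least $m_j/(8N_j^2)$ of the times $\tau_i$ with $i\in I_j$. Together with Chebyshev's extremal property, this gives

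$$\|p\|^2\le\frac{32N_j^2}{m_j}\sum_{i\in I_j}p(\tau_i)^2,\qquad |p(0)|\le A_j\|p\|,\qquad A_j:=e^{2N_j\sqrt{h/w_j}}.$$

The vector $a_j$ represents the functional $p\mapsto p(0)$ in the discrete inner product, and is itself the vector of values of such a polynomial. Hence

$$\|a_j\|_2^2\le\frac{32N_j^2A_j^2}{m_j},\qquad\|a_j\|_\infty\le\frac{32N_j^2A_j}{m_j},\qquad\|a_j\|_1\le6N_jA_j. \tag{5}$$

By (4), $h/w_j\le\min(1,4N_0/(2^jN_j))$. Using $N_j\le2^jN_0$ and $2j^2/2^j\le9/4$, we get

$$A_j\le\min(e^{2N_j},e^{4N_0})\ \text{ for all }j,\qquad A_j\le e^6\ \text{ for }j\ge N_0. \tag{6}$$

**Part 2 (Bracketing).** The integral term of $\Phi_\pm$ differs from the step by at most $\min(\frac12,\frac1{2\pi|x|^3})$. The added or subtracted term is at least $4/(|x|+\pi/2)^2$, which is larger. Thus $\Phi_-\le\mathbf 1\{x\ge0\}\le\Phi_+$. The bound $|\operatorname{sinc}(x+\iota y)|\le2e^{|y|}/(1+|x|)$ and Cauchy's estimate also give

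$$|\Phi_\pm(x)-\mathbf 1\{x\ge0\}|\le C\omega(x),\qquad|\Phi_\pm'(x+\iota y)|\le Ce^{4|y|}\omega(x). \tag{7}$$

We will use $\omega(x+y)\le(1+|y|)^2\omega(x)$ and $\omega(x/2)\le4\omega(x)$.

The Taylor series of $g$ extends it to an entire function with $|g'(z)|\le\Lambda e^{\Lambda|z|}$. By (4) and the choice of $D$,

$$|g(z)-g(0)|\le N_j\varepsilon_j/4\qquad\text{for }|z|\le128w_j. \tag{8}$$

Fix $\nu$. Put $q_j(z)=f_j^\pm(\nu-g(z))-f_j^\pm(\nu-g(0))$ and $\omega_j=\omega((\nu-g(0))/\varepsilon_j)$. By (7) and (8), $|q_j|\le CN_j^3e^{N_j}\omega_j$ on this disc. By Cauchy's estimates, the degree-$N_j$ Taylor polynomial of $q_j$ approximates it on $[0,2w_j]$ to within $64^{-N_j}$ times that bound.

All times in $I_j$ lie in $[0,2w_j]$. The weights sum to one and send the Taylor polynomial to $q_j(0)=0$. So (5) and (6) yield

$$\Big|\sum_{i\in I_j}a_{ji}f_j^\pm(\nu-g(\tau_i))-f_j^\pm(\nu-g(0))\Big|\le CN_j^4\Big(\frac{e^3}{64}\Big)^{N_j}\omega_j\le\frac{C_1e^{-N_j}}{m_j}\sum_{i\in I_j}\omega\Big(\frac{\nu-g(\tau_i)}{\varepsilon_j}\Big).$$

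The last step uses (8) to bound $\omega_j$ by $2N_j^2$ times each summand, and then $e^4<64$. The constants involved are absolute, and this fixes $C_1$.

Summing over $j$ proves (2). The integrated gap is at most $C\varepsilon_0+C\sum_je^{-N_j}2^j\varepsilon_0\le CR_0$.

**Part 3 (Size).** Let $b_{ji}=|a_{ji}|+1/m_j$ for $i\in I_j$, and $b_{ji}=0$ otherwise. These vectors satisfy (5) up to constants. By (7),

$$|U_i^\pm(x)|\le C\sum_{j<J}b_{ji}\,\omega(x/\varepsilon_j)+Cb_{Ji}.$$

Different levels are nearly orthogonal:

$$\int\omega(x/\varepsilon_j)\,\omega(x/\varepsilon_k)\,dx\le2\min(\varepsilon_j,\varepsilon_k)=2^{1-|j-k|/2}\sqrt{\varepsilon_j\varepsilon_k}.$$

The factors $2^{-|j-k|/2}$ are summable, so (4) and (5) give

$$\sum_i\int_{-2}^2(U_i^\pm)^2\le C\sum_{j<J}\varepsilon_j\|b_j\|_2^2+C\|b_J\|_2^2\le\frac CL\Big(\sum_{j<J}N_jA_j^2+N_J^2A_J^2\Big).$$

Split the levels at $j=N_0$ and apply (6). The bracket is at most $C(J^2+N_0^2e^{8N_0})\le C(\log^2n+\eta)$. Finally, since $w_0\ge\eta/(4\sqrt n)$,

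$$|U_i^\pm|\le C\sum_j\frac{N_j^2A_j}{Lw_j}\le\frac{CN_0^2e^{4N_0}}{Lw_0}\le\frac{C\sqrt n}L.\qquad\square$$

**Proof of Theorem 1.** Take expectations in (2) and use (1). This proves the bracketing and bounds the integrated bias by $CR_0$. By (1) and (3),

$$v:=\max_\pm\int_{-1}^1\sum_i\mathbb EZ_i^\pm(\nu)^2\,d\nu\le\frac{C(\log^2n+\eta)}n.$$

Independence and Cauchy–Schwarz bound the expected error by $CR_0+\sqrt{2v}$. This is at most $CR_1$, because $\sqrt\eta\le C\eta/\log\eta\le C\sqrt nR_0$. $\square$

**Proof of Theorem 2.** **Part 1 (Coverage).** For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$. Hence independent variables with $\lambda|Z_i|\le\frac12$ satisfy

$$\mathbb E\exp\Big(\lambda\sum_i(Z_i-\mathbb EZ_i)-\lambda^2\sum_iZ_i^2\Big)\le1.$$

Condition on $u$, and apply this to $Z_i^-(\kappa_k)$ and to $-Z_i^+(\kappa_k)$. By the bracketing in Theorem 1, each of the $2K$ endpoints fails with probability at most $\delta/(2K)$. A union bound and monotonicity of $F_\pi$ give coverage.

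**Part 2 (Area).** The two end cells have total length $2/K$, and the increments of $F_\pi$ sum to at most one. Therefore

$$\mathscr A\le\frac4K+\frac2K\sum_{k,\pm}|\mathtt{CI}_\pm(\kappa_k)-F_\pi(\kappa_k)|.$$

Averaging over $u$ turns the sum into an integral, so

$$\mathbb E\mathscr A\le C\big(R_1+\lambda v+\lambda^{-1}\log n\big).$$

By (3), $\lambda^{-1}\log n\le R_{3/2}+C(\log n)/\sqrt n$. Also $\eta\log n\le\log^3n+\eta^{3/2}$ and $\eta^{3/2}\le C(\eta/\log\eta)^2$. Hence $v\log n\le CR_{3/2}^2$, which gives $\lambda v\le CR_{3/2}$. $\square$

### B.2 Proof of Theorem 3: The Long-Range Term

It suffices to prove a lower bound for each term of the rate separately. In episode $i$, action $1$ pays $X+t_iB$, where

$$t_i:=\varphi(\tau_i)/16\in[\tau_i/48,\ 1/8].$$

Let $B_N$ be a sum of $N$ independent uniform variables on $[-1/N,1/N]$.

**Lemma 2.** *Let $N\ge2$, and let $Y_0,Y_1\in[-1,1]$ have the same first $N$ moments. Consider two problems in $\mathcal P_0$ in which $B\sim B_N$ is independent of $X$. Suppose that their laws of $X$ differ only in one mixture component of weight $p$, which is $x_0+hY_0/300$ in one and $x_0+hY_1/300$ in the other. Then their data laws are within $2^{1-N}pnh$ in total variation.*

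*Proof.* Let $\chi$ be continuous with $|\chi|\le1$. Each differentiation of $x\mapsto\mathbb E\chi(x+B_N)$ turns one uniform average into a difference quotient, so the $N$th derivative is bounded by $N^N$. Taylor's theorem gives

$$\mathrm{TV}(sY_0+B_N,\ sY_1+B_N)\le(sN)^N/N!\le(es)^N.$$

Take $s=h/(300t_i)$, so that $es\le h/(2\tau_i)$. Episode $i$ then contributes total variation at most $(p/V)(h/(2\tau_i))^N$. Finally, $\sum_i(h/\tau_i)^N\le\sum_{k\ge\ell}(\ell/k)^2\le2\ell$, and $\ell/V=nh$. $\square$

We use the following consequence of [15, Lemma 1] and Bernstein's bound for approximating $|x|$, quoted there. For every even $N\ge2$, there are symmetric $Y_0,Y_1\in[-1,1]$ with the same first $N$ moments and

$$\mathbb E|Y_1|-\mathbb E|Y_0|\ge c/N. \tag{9}$$

Let $N$ be the least even integer with $2^N\ge8\eta^2$. Split $[-\frac12,\frac12]$ into $M=\lceil1/h\rceil$ equal cells with centers $x_m$. For $\sigma\in\{0,1\}^M$, choose $m$ uniformly and set $X=x_m+hY_{\sigma_m}/300$. Let $B\sim B_N$ be independent of $X$, and call the target CDF $F_\sigma$.

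Each component stays inside its cell, so $\|F_\sigma-F_{\sigma'}\|_1=d\cdot\mathrm{Ham}(\sigma,\sigma')$ for some $d$, where Ham is Hamming distance. Since $|x|$ is 1-Lipschitz, (9) gives $Md\ge ch/\log\eta$.

By Lemma 2, changing one bit changes the data law by at most $2^{1-N}nh^2\le\frac14$. Under the uniform prior, any guess of any bit therefore errs with probability at least $\frac38$. So every $\hat\sigma$ has $\mathbb E\,\mathrm{Ham}(\hat\sigma,\sigma)\ge3M/8$.

Given a point forecast, let $F_{\hat\sigma}$ be nearest to it. The triangle inequality gives $\mathbb E\|\hat F-F_\sigma\|_1\ge3Md/16$.

Given a band, choose $F_{\hat\sigma}$ inside it when possible. On the coverage event, $d\cdot\mathrm{Ham}(\hat\sigma,\sigma)\le\mathscr A$. Thus $\mathbb E\mathscr A\ge(\frac38-\delta)Md$.

Both bounds are at least $ch/\log\eta$.

### B.3 Proof of Theorem 3: The Short-Range Term

In this section, $\widehat f(\xi)=\int f(x)e^{-\iota\xi x}dx$. The next lemma exploits the fact that all data lie on one side of the target.

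**Lemma 3.** *For $N\ge2$, there is a bounded complex function $r$, supported in $[-1,1]$, with*

$$\int r=1,\qquad\|r\|_1\le3^N,\qquad|\widehat r(\xi)|\le\min\Big(1,\frac4{N\xi}\Big)\quad\text{for }\xi>0.$$

*Proof.* Define

$$P(y)=\frac{1-T_N(1-2y)}{2N^2y}=\sum_{k<N}P_ky^k.$$

Then $P(0)=1$ and $P(\sin^2s)=\sin^2(Ns)/(N\sin s)^2$. Hence $0\le P(y)\le\min(1,1/(N^2y))$ on $[0,1]$. For $y\ge1$, we have $|P(y)|\le(4y)^N/(N^2y)$. All roots of $P$ are positive, so its coefficients alternate in sign and $\sum_k|P_k|4^{-k}=P(-\frac14)\le3^N$.

Let $b_N$ be the density of $B_N$. Its weak derivatives of order $k<N$ are bounded and have $L^1$ norm at most $N^k$. Set $r=\sum_kP_k(4N\iota)^{-k}b_N^{(k)}$. Then $\|r\|_1\le3^N$ and

$$\widehat r(\xi)=P(y)\operatorname{sinc}^N(4y),\qquad y=\xi/(4N).$$

The bounds on $P$ give the remaining claims. $\square$

**Part 1 (The family).** Put $Q=\lfloor n^{1/100}\rfloor$, $N=\lfloor\log_3Q\rfloor$, and $a=c_0\sqrt{N/n}$ for a small absolute $c_0$. Take $r$ from Lemma 3, so that $\|r\|_1\le Q$. Fix a smooth real $q$, supported in $[-\frac14,\frac14]$ and equal to $1$ on $[0,\frac18]$.

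Regard a complex vector $\theta=(\theta_k)_{Q<k\le Q^2}$ as a real vector of dimension at most $2Q^2$. Let $\Theta=\{|\theta|\le Q^2\}$, and define

$$z_\theta(x)=a\,q(x)\sum_k\frac{\theta_ke^{\iota kx}}{\sqrt k},\qquad p_\theta(x,b)=\frac{|r(b)|}{\|r\|_1}+\operatorname{Re}\big(z_\theta'(x)r(b)\big).$$

By Cauchy–Schwarz,

$$\|z_\theta'\|_\infty\|r\|_1\le CaQ^3|\theta|\le n^{-0.46}|\theta|, \tag{10}$$

which is at most $n^{-0.44}$ on $\Theta$. Since also $\int z_\theta'=0$, each $p_\theta$ with $\theta\in\Theta$ is a probability density for $(X,B)$ on $[-\frac12,\frac12]\times[-1,1]$. Its target CDF is

$$F_\theta(x)=x+\tfrac12+\operatorname{Re}z_\theta(x),\qquad |x|\le\tfrac12.$$

Relative to $\theta=0$, the density of $X+t_iB$ changes by $\operatorname{Re}\int z_\theta'(y-t_ib)r(b)\,db$. This change is supported in $[-\frac38,\frac38]$, where the density under $\theta=0$ equals one. The likelihood ratio of episode $i$ is therefore $1+\langle\theta,s_i\rangle$ for an observed vector $s_i$, which is zero if action $0$ was taken. We have $\mathbb E_0s_i=0$ and, by (10), $|s_i|\le n^{-0.46}$.

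**Part 2 (Bounded information).** Let $\mathcal I=\sum_i\mathbb E_0s_is_i^\top$. By Plancherel's theorem,

$$\theta^\top\mathcal I\theta\le\frac1V\int\xi^2|\widehat{z_\theta}(\xi)|^2\sum_i|\widehat r(t_i\xi)|^2\,d\xi.$$

For $\xi<0$, the inner sum is at most $LQ^2$. The $\tau_i$ are distinct positive multiples of $1/L$, so for $\xi>0$ Lemma 3 bounds it by

$$\sum_{m\ge1}\min\Big(1,\frac{192L}{N\xi m}\Big)^2\le\frac{384L}{N\xi}.$$

Since $|\widehat q(\xi)|\le C(1+|\xi|)^{-8}$, Cauchy–Schwarz gives

$$|\widehat{z_\theta}(\xi)|^2\le Ca^2\sum_k\frac{|\theta_k|^2}{k\,(1+|\xi-k|)^{8}}.$$

Integrating over the two half-lines yields $\theta^\top\mathcal I\theta\le Cna^2(N^{-1}+Q^{-4})|\theta|^2\le Cc_0^2|\theta|^2$. Choose $c_0$ so that $\mathcal I\preceq I$.

**Part 3 (The posterior).** Give $\theta$ the standard Gaussian prior conditioned on $\Theta$. Below, $o(1)$ refers to $n\to\infty$, uniformly in $V$ and $\ell$.

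Put $S=\sum_is_i$ and $H=\sum_is_is_i^\top$. For $\theta\in\Theta$, each likelihood ratio is at most $\frac32$, and $\mathbb E_\theta S=\mathcal I\theta$. Independence gives

$$\mathbb E_\theta H\preceq\tfrac32I,\qquad\mathbb E_\theta\|H-\mathbb E_\theta H\|_F^2\le\sum_i\mathbb E_\theta|s_i|^4\le3Q^2n^{-0.92},\qquad\mathbb E_\theta|S|^2\le|\theta|^2+3Q^2.$$

The prior mean of $|\theta|^2$ is at most $2Q^2$. So the event $\mathcal G=\{H\preceq2I,\ |S|\le Q^2/2\}$ has probability $1-o(1)$. On $\mathcal G$, uniformly over $\Theta$,

$$\sum_i\log(1+\langle\theta,s_i\rangle)=\langle\theta,S\rangle-\tfrac12\theta^\top H\theta+o(1),$$

because the remainder is at most $\sum_i|\langle\theta,s_i\rangle|^3\le2n^{-0.44}Q^4$.

On $\mathcal G$, the Gaussian law $\Gamma=\mathcal N((I+H)^{-1}S,(I+H)^{-1})$ puts mass at most $8/Q^2$ outside $\Theta$. The posterior is therefore within $o(1)$ of $\Gamma$ in total variation.

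The covariance of $\Gamma$ is at least $I/3$, and the formula for $F_\theta$ is affine in $\theta$. So under $\Gamma$, the restriction of $F_\theta$ to $[0,\frac18]$ is distributed as $W$ plus an independent random function. Here $W$ is centered Gaussian with

$$\mathbb EW(x)W(x')=\frac{a^2}3\sum_{Q<k\le Q^2}\frac{\cos k(x-x')}k.$$

Its pointwise standard deviation $\varsigma$ satisfies $\varsigma\ge c(\log n)/\sqrt n$. By summation by parts, its correlations are at most $\pi/(Q|x-x'|)$ in absolute value.

**Part 4 (Point forecasts).** Fix $x\in[0,\frac18]$. On $\mathcal G$, the posterior probability that $|\hat F(x)-F_\theta(x)|\le\varsigma/2$ is at most $\Pr(|\mathcal N(0,1)|\le\frac12)+o(1)$. The unconditional probability is therefore at most $\frac12$ for large $n$. Integrating over $x$ shows that the Bayes risk is at least $\varsigma/32\ge c(\log n)/\sqrt n$.

**Part 5 (Bands).** Put $M=\lfloor Q^{1/4}\rfloor$ and $d=\varsigma\sqrt{2\log M}$. Condition on the data and on any randomization. Suppose that $\mathcal G$ holds and $\mathscr A\le d/16$.

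The band then has width at most $d$ on a subset of $[0,\frac18]$ of measure at least $\frac1{16}$. Greedily choose $M$ points of this set at mutual distance at least $Q^{-1/2}$. At these points, the correlation matrix of $W$ has absolute off-diagonal row sums at most $\pi Q^{-1/4}\le\frac12$. Its covariance is thus at least $\varsigma^2I/2$.

Under $\Gamma$, the values of $F_\theta$ at these points are consequently independent $\mathcal N(0,\varsigma^2/2)$ variables plus an independent vector. The posterior probability that the band contains all $M$ values is at most

$$\Pr\big(|\mathcal N(0,1)|\le\sqrt{\log M}\big)^M+o(1)\le\exp\big(-c\sqrt{M/\log M}\big)+o(1)=o(1).$$

So the probability that the band covers and has $\mathscr A\le d/16$ is $o(1)$. Coverage has probability at least $\frac23$, so $\Pr(\mathscr A>d/16)\ge\frac12$ for large $n$. Hence

$$\mathbb E\mathscr A\ge d/32\ge c(\log n)^{3/2}/\sqrt n.$$

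Together with Appendix B.2, this proves Theorem 3. $\square$

### B.4 Proof of Theorem 4

**(a)** For $k=1,2$, the expectation $\mathbb E[\rho_iG_i^k]$ is a linear combination of $1,\varphi(\tau_i),\varphi(\tau_i)^2$ with intercept $\mathbb EX^k$. The Gram matrix of these three functions on $[h,1+h]$ is positive definite, uniformly over $h\in[0,1]$ by compactness. The same holds for its Riemann sums when $L$ is large. The least-squares intercepts are thus unbiased with variance at most $CV/L$, and Chebyshev's inequality gives the intervals.

**(b)** Let $N$ be the least even integer with $2^N\ge8n$, and take $Y_0,Y_1$ from (9). Put $p=2\min(\alpha,1-\alpha)$. For $\sigma\in\{0,1\}$, let $X$ equal $hY_\sigma/300$ with probability $p$, equal $-\frac14$ with probability $\alpha-p/2$, and equal $\frac14$ otherwise. Let $B\sim B_N$ be independent of $X$. By symmetry of $Y_\sigma$,

$$\mathrm{CVaR}^\alpha=-\frac1\alpha\left(\frac{\alpha-p/2}4+\frac{ph\,\mathbb E|Y_\sigma|}{600}\right).$$

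The two values differ by at least $c_\alpha h/\log n$, while Lemma 2 puts the data laws within $\frac14$. On one of the two problems, any forecast has expected error at least $\frac38$ of this difference.

**(c)** Fix a closed interval of half-length $1/300$ inside $[-\frac12,\frac12]$. Let $e_N$ be the uniform distance on it from $f$ to the polynomials of degree at most $N$. By the Hahn–Banach and Riesz theorems, two laws on this interval have the same first $N$ moments and expectations of $f$ that differ by $2e_N$.

With $L=\lfloor V2^N/8\rfloor$, Lemma 2 puts the corresponding data laws within $\frac14$. The assumed rate then forces $e_N=O(2^{-sN})$. Bernstein's classical theorem says that geometric decay of the best polynomial approximation error implies analyticity on the interval. The interiors of these intervals cover $(-\frac12,\frac12)$. $\square$

### B.5 Proof of Theorem 5

First take $X=0$ and $B=1$. For $0\le\nu<h/48$, we have $\hat F(\nu)=0$ and $F_\pi(\nu)=1$, so the error is at least $h/48$.

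Let $I$ contain the latest $m=\lceil Ln^{-1/3}\rceil$ episodes. If $\sum_{i\in I}|a_i|\le\frac12$, then in the same problem $\mathbb E\hat F(\nu)\le\frac12$ for $0\le\nu<n^{-1/3}/48$. The expected error is then at least $n^{-1/3}/96$.

Otherwise, take $B=0$ and $X=\pm\frac12$ with equal probability. Given the actions, for $|\nu|<\frac12$, the error $\hat F(\nu)-F_\pi(\nu)$ is a constant plus $\frac12\sum_ia_i\rho_i\sigma_i$ with independent random signs $\sigma_i$. Let $M$ count the episodes in $I$ that took action $1$, and read $0/0$ as $0$. By symmetry, Khintchine's inequality, and Cauchy–Schwarz,

$$\mathbb E|\hat F(\nu)-F_\pi(\nu)|\ge c\,\mathbb E\Big(\sum_{i\in I}a_i^2\rho_i^2\Big)^{1/2}\ge c\sum_{i\in I}|a_i|\,\mathbb E\frac{\rho_i}{\sqrt M}.$$

By Jensen's inequality,

$$\mathbb E\frac{\rho_i}{\sqrt M}=\mathbb E\big(1+\mathrm{Bin}(m-1,1/V)\big)^{-1/2}\ge(1+n^{2/3})^{-1/2}.$$

Integrating over $|\nu|<\frac12$ gives expected error at least $cn^{-1/3}$. $\square$
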